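# Adversarial Observability Without Switching: Smooth Feedback Approximates Every Randomized Policy of a Controllable Linear System of Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much concealment an operator gives up by using one deterministic, time-invariant state feedback instead of a controller that randomizes, switches modes, or keeps memory. We consider a controllable linear system with a Gaussian initial state, no process noise, and $n\ge3$ states. We prove that the trajectory law of every finite-cost policy is a Wasserstein limit of laws generated by smooth static feedback of no greater quadratic cost. For $n\ge4$ the feedback can be taken globally exponentially stabilizing, while for $n=3$ we obtain convergence from almost every initial state. Consequently, smooth static feedback and arbitrary policies have the same optimal trade-off between performance and adversarial estimation error. This holds for every Lipschitz sensor with white measurement noise, both for mean-square estimation of Lipschitz functionals and for bounded Lipschitz losses. The dimension threshold is exact: when $n\le2$, the two trade-offs differ for some loss. Linear gains can fall short by an unbounded factor.

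## I. Introduction

A system watched by a hostile sensor must decide how much control performance to spend on hiding its state, its future position, or its intent. The most flexible response is to behave unpredictably. Moving target defense changes the operating mode at random [2], [3]. Other designs inject noise [4], [5], use history-dependent policies [6], or add a chaotic signal generator [7].

Fotiadis and Topcu [1] point to the discontinuities and transients caused by switching, and seek concealment from a single feedback law under a hard performance budget. They optimize two observability Gramian metrics over linear gains, one exactly and one locally, and bound how far each can be improved. This leaves the underlying comparison open: *how much concealment is lost by committing to a single stabilizing feedback?* A loss seems likely. Trajectories of a smooth autonomous system cannot cross, its present state determines its future, and global stability excludes sustained chaos.

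We answer this question for the plant and cost of [1], namely a controllable linear system with a Gaussian initial state, no process noise, and a quadratic cost. For $n\ge3$, smooth static feedback approximates the law of the entire trajectory of any finite-cost policy. The feedback equals the optimal linear controller near the origin and outside a bounded set. It is globally exponentially stabilizing when $n\ge4$, and almost globally stabilizing when $n=3$. Against noisy Lipschitz sensors, the supremal estimation error at each budget is therefore the same for feedback as for arbitrary policies. The approximating feedback does not depend on the sensor or on the quantity being estimated. The conclusion fails for $n\le2$, and it fails for linear gains.

Several earlier results are related. Replacing randomization by atomless private information goes back to [8]. Averaging a random control over the current state preserves one-time marginals [9], an idea developed for control-affine systems in [10]. Marginals do not suffice here, because an observer exploits dependence across time. Autonomous vector fields can transport one density to another [11] and interpolate finitely many points, although there are obstructions to uniform approximation [12]. Those results concern endpoints and impose neither an actuation constraint nor stability. The closest analogue is Shnirelman's theorem that generalized incompressible flows in dimension at least three are limits of smooth flows [13]. Its velocity fields are time-varying and act in every direction, whereas ours are autonomous, stabilizing, and may act through a single input.

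Our proof stores the policy's memory in the plant state. Small control actions gather most initial states onto disjoint curves, so that the position on a curve records the remaining input. Writing information into negligible perturbations is an old idea in decentralized control [14]; the difficulty here is to do so with a smooth, stabilizing feedback. We express correct decoding and stability as conditions that are convex in the input, so that both survive averaging. The result is an existence theorem, and Remark 3 discusses its limits.

*Notation:* We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator and Hilbert space norms. We set $\mathbb R^n_*=\mathbb R^n\setminus\{0\}$, $L^2=L^2([0,\infty))$, and $a_+=\max\{a,0\}$. Smooth means $C^\infty$, and $\nabla h$ is the Jacobian of $h$.

## II. Problem Formulation

Consider the system
$$\dot x=Ax+Bu,\qquad x(0)=x_0\sim\mathcal N(0,V),$$
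with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and cost $\mathbb E\int_0^\infty(x^{\mathrm T}Qx+u^{\mathrm T}Ru)\,dt$. We denote both the law of $x_0$ and its density by $\mu$.

Let $P^\star\succ0$ solve the algebraic Riccati equation, and let $K^\star=-R^{-1}B^{\mathrm T}P^\star$. Writing $u=K^\star x+R^{-1/2}v$ gives
$$\dot x=Fx+Gv,\qquad F=A+BK^\star,\quad G=BR^{-1/2}.\tag{1}$$
By completion of squares, the cost equals $\mathrm{tr}(P^\star V)+\mathbb E\|v\|^2$. We also allow a constraint $v(t)\in\mathcal U$.

**Assumption 1.** The pair $(A,B)$ is controllable and $Q,R,V\succ0$. The set $\mathcal U\subseteq\mathbb R^m$ is closed and convex, with $0\in\mathrm{int}\,\mathcal U$.

This assumption is in force throughout. It implies that $F$ is Hurwitz and $(F,G)$ is controllable, and it allows $\mathcal U=\mathbb R^m$.

### A. Operator and Adversary Models

A trajectory is determined by $\omega=(x_0,v)$ in the Hilbert space $\Omega=\mathbb R^n\times L^2$. The solution $x_\omega$ of (1) is a bounded linear function of $\omega$, both in $L^2$ and in the supremum norm.

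A *policy* is a probability law $\pi$ on $\Omega$ under which $x_0\sim\mu$, the input $v$ takes values in $\mathcal U$, and the excess cost
$$J(\pi)=\mathbb E_\pi\|v\|^2$$
is finite. Every finite-cost controller that respects the constraint induces a policy, whatever memory, switching, or private randomness it uses. We equip the set $\Pi$ of policies with the quadratic Wasserstein distance $d_2$, the infimum of $(\mathbb E\|\omega-\omega'\|^2)^{1/2}$ over couplings.

**Assumption 2.** The adversary knows the policy and observes
$$dy=c(t,x(t))\,dt+dw,$$
where $w$ is a standard Brownian motion independent of $\omega$. The sensor $c$ is Borel, Lipschitz in $x$ uniformly in $t$, and normalized so that $c(t,0)=0$.

The adversary selects a measurable decision rule $a(y)$. Its *risk* is
$$\mathcal R(\pi)=\inf_{a(\cdot)}\mathbb E_\pi\,\ell(\omega,a(y)).$$

**Assumption 3.** The loss $\ell$ is of one of the following types:

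1. $\ell(\omega,a)=\|S(\omega)-a\|^2$, where $S$ is a Lipschitz map from $\Omega$ to a separable Hilbert space.
2. $\ell$ is measurable, nonnegative, bounded, and Lipschitz in $\omega$ uniformly in $a$.

**Remark 1.** The first type covers estimation of the initial state, of the state at a given time, and of the whole trajectory. Filtering and prediction correspond to a sensor that vanishes after a deadline. The second type covers decisions about intent. For $u=Kx$, $c=Cx/\sigma$, and $S=V^{-1/2}x_0$, the risk is
$$\sigma^2\,\mathrm{tr}\big((W+\sigma^2V^{-1})^{-1}V^{-1}\big),$$
where $W$ is the closed-loop observability Gramian. The metric $\mathrm{tr}(W^{-1}V^{-1})$ of [1] is thus the limit of $\mathcal R/\sigma^2$ as $\sigma\to0$.

### B. Operator's Control Design Problem

Let $\mathcal K$ be the set of smooth maps $k:\mathbb R^n\to\mathcal U$, with compact support in $\mathbb R^n_*$, for which the feedback $v=k(x)$ has finite cost. We denote the resulting policy by $\pi_k$. For $k\in\mathcal K$, the origin is locally exponentially stable. Moreover, $x(t)\to0$ for almost every $x_0$, because $v\in L^2$ almost surely.

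We compare two problems with the same budget $\lambda\ge0$.

**Problem 1.** Find $D(\lambda)=\sup\{\mathcal R(\pi):\pi\in\Pi,\ J(\pi)\le\lambda\}$.

**Problem 2.** Find $D_{\rm fb}(\lambda)=\sup\{\mathcal R(\pi_k):k\in\mathcal K,\ J(\pi_k)\le\lambda\}$.

## III. Realizing Policies by Smooth Feedback

In this section we show that the policies $\pi_k$ are dense in $\Pi$ when $n\ge3$. The adversary plays no role in the argument.

### A. Reduction to a Linear Memory

We first replace a policy by a controller $\dot z=Mz$, $v=Hz$, whose memory is initialized from $x_0$.

**Lemma 1.** Policies of the form
$$v(t)=He^{Mt}\zeta(x_0)\tag{2}$$
are dense in $\Pi$. Here $M\preceq-I$ is diagonal, $\zeta:\mathbb R^n\to\mathbb R^d$ is continuous with compact support in $\mathbb R^n_*$, and all values of (2) lie in a compact convex subset of $\mathrm{int}\,\mathcal U$ that contains $0$.

*Proof.* By truncation in time, mollification, and scaling, every $\mathcal U$-valued signal in $L^2$ is a limit of continuous, compactly supported signals with values in $\mathrm{int}\,\mathcal U$. For such a signal, apply the Weierstrass theorem to $e^tv(t)$ as a function of $e^{-t}\in[0,1]$. This gives a finite combination of $e^{-t},e^{-2t},\dots$ within $\epsilon e^{-t}$ of $v(t)$.

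By separability, we may therefore assume that the random signal $v$ takes finitely many values $He^{Mt}z^i$, each with range in a compact subset of $\mathrm{int}\,\mathcal U$.

Partition $\mathbb R^n$ into small cubes. Since $\mu$ has no atoms, each cube splits into Borel parts, the $i$-th of which has mass $\mathbb P(x_0\in\text{cube},\ v=He^{M\cdot}z^i)$. Set $\zeta=z^i$ on the $i$-th part. Coupling by cube and index shows that this changes the law by at most the diameter of a cube.

Finally, approximate $\zeta$ in $L^2(\mu)$ by a continuous function with compact support in $\mathbb R^n_*$, and project its values onto the convex hull of $0$ and the $z^i$. ∎

### B. Averaging

A *plan* is a measure $\nu$ on $\Omega$ with the following properties, for some $\eta>0$ and $T_1<\infty$:

- Its $x_0$-marginal is at most $(1-\eta)\mu$.
- Its inputs are uniformly bounded, take values in $\mathcal U$, and vanish after $T_1$.
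- Its trajectories remain in a fixed compact subset of $\mathbb R^n_*$ up to time $T_1$.

We complete a plan to a policy as follows. Let $\kappa_b$ be a smooth probability density supported in the ball of radius $b$. Obtain $\nu_b$ from $\nu$ by adding to $x_0$ an independent vector with density $\kappa_b$, leaving $v$ unchanged.

The $x_0$-marginal of $\nu_b$ has a smooth density $\mu_b\le(1-\eta)\,\mu*\kappa_b$, supported in a fixed compact set for $b\le1$. Since $\mu*\kappa_b\to\mu$ uniformly and $\mu>0$, we have $\mu_b<\mu$ everywhere for small $b$. Assigning $v=0$ to the remaining mass gives the policy
$$\pi^b=\nu_b+(\mu-\mu_b)\,dx_0\otimes\delta_{v=0}.$$

The next lemma combines the averaging of [9], [10] with the density argument of Rantzer [15].

**Lemma 2.** For every plan and all small $b$, there is $k\in\mathcal K$ such that
$$\mathbb E_{\pi_k}\int_0^\infty q(x,v)\,dt\le\mathbb E_{\pi^b}\int_0^\infty q(x,v)\,dt\tag{3}$$
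for every continuous $q:\mathbb R^n_*\times\mathbb R^m\to[0,\infty)$ that is convex in $v$.

*Proof.* For a Schwartz function $p$, define
$$\mathcal G[p](x)=\int_0^\infty p(e^{-Ft}x)\,e^{-t\,\mathrm{tr}F}\,dt.$$
This is the occupation density of $\dot x=Fx$ with initial density $p$. It is smooth on $\mathbb R^n_*$, since $|e^{-Ft}x|$ grows exponentially, locally uniformly in $x\neq0$.

Under $\nu_b$, the state at time $t$ has density
$$p_t(x)=e^{-t\,\mathrm{tr}F}\int\kappa_b\big(e^{-Ft}(x-x_\omega(t))\big)\,d\nu(\omega).$$
Hence the occupation measure of $\pi^b$ has state density $\rho$ and input-weighted state density $\rho_v$ given by
$$\rho=\int_0^{T_1}p_t\,dt+\mathcal G[p_{T_1}+\mu-\mu_b],$$
$$\rho_v(x)=\int_0^{T_1}e^{-t\,\mathrm{tr}F}\int v(t)\,\kappa_b\big(e^{-Ft}(x-x_\omega(t))\big)\,d\nu(\omega)\,dt.$$
The function $\rho$ is smooth and positive on $\mathbb R^n_*$. For small $b$, the function $\rho_v$ is smooth with compact support in $\mathbb R^n_*$.

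Set $k=\rho_v/\rho$ and $k(0)=0$. This is the conditional mean of $v$ given $x$ under the occupation measure. It therefore takes values in $\mathcal U$, and Jensen's inequality gives
$$\int q(x,k(x))\rho(x)\,dx\le\mathbb E_{\pi^b}\int_0^\infty q(x,v)\,dt.\tag{4}$$

Let $f(x)=Fx+Gk(x)$. Integrating the derivative of a test function $\varphi\in C_c^\infty(\mathbb R^n_*)$ along the trajectories of $\pi^b$ yields $-\int\varphi\mu\,dx=\int(\nabla\varphi\,f)\rho\,dx$. Thus $\mathrm{div}(\rho f)=\mu$ on $\mathbb R^n_*$.

The field $f$ is globally Lipschitz, and its flow $\Phi_t$ preserves $\mathbb R^n_*$. By Liouville's formula,
$$\frac{d}{dt}\Big[\rho(\Phi_{-t}x)\det\nabla\Phi_{-t}(x)\Big]=-\mu(\Phi_{-t}x)\det\nabla\Phi_{-t}(x).$$
The right side is minus the density of $x(t)$ under the feedback $k$. The bracket is nonnegative and equals $\rho(x)$ at $t=0$. Integration in time shows that the closed-loop occupation density is at most $\rho$.

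Together with (4), this proves (3). The choice $q=|v|^2$ shows that $k$ has finite cost. ∎

### C. Storing the Memory in the State

Averaging by itself loses the dependence between different times. To retain it, we construct a *decoder* $h$ that reads the memory of (2) from the plant state. Its failure to do so is measured by
$$q_1(x,v)=|\nabla h(x)(Fx+Gv)-Mh(x)|,\qquad q_2(x,v)=|v-Hh(x)|^2.$$
Both functions are convex in $v$, so Lemma 2 applies to them.

We use coordinates adapted to the nominal flow $\dot x=Fx$. Let $\Sigma=\{x:x^{\mathrm T}P^\star x=1\}$. Since $F^{\mathrm T}P^\star+P^\star F\prec0$, every $x\ne0$ has a unique representation
$$x=e^{F\theta(x)}o(x),\qquad o(x)\in\Sigma.$$
The map $(o,\theta):\mathbb R^n_*\to\Sigma\times\mathbb R$ is a diffeomorphism. Along the nominal flow, $o$ is constant and $\dot\theta=1$.

**Lemma 3.** Let $n\ge3$, let $H,M,\zeta$ be as in Lemma 1, and put $\bar z=\max|\zeta|$. For every $\epsilon>0$, there are a plan $\nu$ and a smooth $h:\mathbb R^n\to\mathbb R^d$ with $|h|\le3\bar z$ such that, for all small $b$,
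$$\mathbb E|h(x_0)-\zeta(x_0)|^2\le\epsilon,\qquad\mathbb E_{\pi^b}\int_0^\infty(q_1+q_2)\,dt\le\epsilon.\tag{5}$$

*Proof.* Let $\epsilon<1$. It suffices to obtain bounds $O(\epsilon)$ whose constants depend only on $H,M,\zeta$. We repeatedly use that a subset of $\mathbb R^n$ described smoothly by fewer than $n$ real parameters is Lebesgue null.

*Step 1: Parameters.* Choose $0<s_0<T$ and smooth matrix functions $Z,N$ on $[0,\infty)$ as follows. We require $\|Z\|\le1$, $Z=I$ on $[0,s_0]$, and $Z=0$ on $[T,\infty)$. The function $N(s)$ is $He^{Ms}$ times a $[0,1]$-valued cutoff supported in $(s_0,T)$. Finally,
$$\int_0^\infty\big(\|\dot Z-MZ\|+\|N-HZ\|^2\big)\,ds\le\epsilon.\tag{6}$$
Such functions are obtained by modifying $e^{Ms}$ on a short initial interval and cutting it off at a late time.

By uniform continuity, choose $\tau\le\min\{s_0,\epsilon\}$ so that $\zeta$ changes by at most $\epsilon$ when $o$ and $\theta$ each change by at most $\tau$. For $l\in\mathbb Z$, call $\{(l-1)\tau<\theta<l\tau\}$ the $l$-th *layer*. Let $n_0$ be the number of layers that meet the support of $\zeta$, and set
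$$\eta=\epsilon/(1+n_0).$$

Choose a multiple $L$ of $\tau$ with $\mu(|\theta|\ge L)\le\eta$. Then choose $\delta<\tau/7$ so that the set where $\theta$ is within $6\delta$ of $\tau\mathbb Z$ has mass at most $\eta$.

*Step 2: Cells.* Define
$$\Gamma(s)=\int_s^\delta e^{-Ft}GG^{\mathrm T}e^{-F^{\mathrm T}t}\,dt,$$
which is positive definite for $s<\delta$ by controllability. By an *ellipsoid* we mean a closed ball of the norm $|\Gamma(0)^{-1/2}\cdot|$.

If an ellipsoid $E$ has center $a$ and contains $\xi$, then the input
$$v(s)=-G^{\mathrm T}e^{-F^{\mathrm T}s}\Gamma(0)^{-1}(\xi-a),\qquad0\le s\le\delta,\tag{7}$$
steers $\xi$ to $e^{F\delta}a$ along the path
$$x(s)=e^{Fs}\big(a+\Gamma(s)\Gamma(0)^{-1}(\xi-a)\big)\in e^{Fs}E.\tag{8}$$
The inclusion holds because $0\preceq\Gamma(s)\preceq\Gamma(0)$.

For each layer $l$ inside $\{|\theta|<L\}$, consider small ellipsoids centered on the surface $\{\theta=l\tau-5\delta\}$. The *shadow* $o(E)$ of such an ellipsoid lies between two concentric balls of $\Sigma$ whose radii have bounded ratio. Indeed, $o$ is locally Lipschitz and restricts to a diffeomorphism from that surface onto $\Sigma$. By Vitali's covering theorem for sets of bounded eccentricity, finitely many disjoint shadows cover $\Sigma$ up to arbitrarily small area. The ellipsoids can be taken as small as we wish.

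Index the selected ellipsoids of all layers by $j$, with layer $l_j$, center $a_j^0$, and shadow $\Sigma_j$. Define
$$\mathcal C_j=\{x:o(x)\in\Sigma_j,\ (l_j-1)\tau+\delta\le\theta(x)\le l_j\tau-6\delta\},\qquad z_j=\zeta(a_j^0).$$
The *cells* $\mathcal C_j$ are disjoint. We can arrange that they have total mass at least $1-3\eta$, and that $|\zeta-z_j|\le\epsilon$ on $\mathcal C_j$.

Enlarge each ellipsoid slightly to an ellipsoid $E_j$, whose center $a_j$ we leave free in a small ball around $a_j^0$. With all sizes small enough, the following hold for every such choice of centers:

- (E1) The interior of $E_j$ contains the original ellipsoid, and the shadows $o(E_j)$ within one layer are disjoint.
- (E2) On $E_j$, we have $|\theta-(l_j\tau-5\delta)|<\delta$.
- (E3) Every input (7) for $E_j$ satisfies $v(s)\in\mathcal U$ and $|v(s)|\le1$. It also satisfies $|\nabla\theta(x)Gv(s)|\le1/4$ whenever $|\theta(x)|\le L$.

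*Step 3: Curves.* Let $\phi\ge0$ be smooth and positive exactly on $(2\delta,T)$. For $s\ge0$, set
$$v_j(s)=N(s)z_j+\phi(s)G^{\mathrm T}e^{-F^{\mathrm T}s}p_j.$$
The vector $p_j\in\mathbb R^n$ is so small that $v_j$ takes values in $\mathcal U$ and the second term has squared $L^2$ norm at most $\epsilon$. Any such $p_j$ works here; Lemma 4 uses this freedom. The corresponding trajectory from $a_j$ is
$$\gamma_j(s)=e^{Fs}(a_j+X_j(s)),\qquad X_j(s)=\int_0^se^{-Ft}Gv_j(t)\,dt.$$

Choose the centers $a_j$ one after another so that:

- (G1) $F\gamma_j(s)$ is never a scalar multiple of $Gv_j(s)$.
- (G2) $\gamma_j(s)\ne\gamma_j(s')$ whenever $s\ne s'$.
- (G3) $\gamma_j(s)\ne\gamma_i(s')$ for all $i<j$ and all $s,s'$.

Each violation can be solved for $a_j$ as a smooth function of two real parameters. For (G1) this uses that $F$ is invertible. For (G2) it uses that $e^{Fs}-e^{Fs'}$ is invertible, which holds because $F$ is Hurwitz. Since $n\ge3$, almost every $a_j$ is admissible.

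By (G1), neither $\gamma_j$ nor $\dot\gamma_j$ vanishes. Since also $\gamma_j(s)\to0$, the curves are disjoint and properly embedded in $\mathbb R^n_*$. Fix $T'\ge T$ with $\theta(\gamma_j(s))>L$ for all $j$ and $s\ge T'$, and put
$$\Lambda=\bigcup_j\gamma_j([2\delta,T']).$$

*Step 4: The plan.* Given $x_0\in\mathcal C_j$, proceed in three phases.

1. Apply $v=0$ until a time drawn uniformly from $\{t>0:e^{Ft}x_0\in\mathrm{int}\,E_j\}$. This set is open, bounded, and nonempty by (E1) and (E2). Let $\xi$ be the state reached.
2. Apply (7), which leads from $\xi$ to $\gamma_j(\delta)$.
3. Follow $\gamma_j(s)$, $s\ge\delta$, using the input $v_j$.

We call the first two phases the *approach*. It lasts at most $\tau$.

The approach avoids $\Lambda$ almost surely. The first phase can meet $\Lambda$ only if $x_0=e^{-Ft}\gamma_i(s')$ for some $i,t,s'$, which is a null event. The law of $\xi$ is absolutely continuous, because by Fubini's theorem almost every nominal trajectory spends zero time in any given null set. By (8), the second phase can meet $\Lambda$ at a time $s<\delta$ only if
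$$\xi=a_j+\Gamma(0)\Gamma(s)^{-1}\big(e^{-Fs}\gamma_i(s')-a_j\big),$$
which is again a two-parameter family. The endpoint $\gamma_j(\delta)$ lies outside $\Lambda$ by (G2) and (G3).

The approach path and $\Lambda$ are compact. Hence there is $r_0>0$ such that their distance exceeds $r_0$, except on an event of probability at most $\eta$. Discard this event, and discard the initial states outside the cells. Let $\nu$ be $1-\eta$ times the law of $(x_0,v)$ restricted to the remaining event. This is a plan of mass at least $1-5\eta$.

*Step 5: The decoder.* Take smooth functions $\alpha_j:\Sigma\to[0,1]$ that equal $1$ near $o(E_j)$ and have disjoint supports within each layer. Take smooth functions $\beta_l:\mathbb R\to[0,1]$ of total variation $2$, supported in $((l-1)\tau,l\tau)$ and equal to $1$ near $[(l-1)\tau+\delta,l\tau-\delta]$. Set
$$h_0(x)=\sum_jz_j\,\alpha_j(o(x))\,\beta_{l_j}(\theta(x)).$$
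Then $|h_0|\le\bar z$. By (8) and (E2), $h_0=z_j$ near every approach from $\mathcal C_j$ and near $\gamma_j([0,2\delta])$.

Since the curves are disjoint and properly embedded, local extension and a partition of unity give a smooth $g$ on $\mathbb R^n_*$ with $|g|\le2\bar z$ and
$$g(\gamma_j(s))=Z(s)z_j-h_0(\gamma_j(s)).$$
The right side vanishes for $s\notin[2\delta,T']$.

For small $r<r_0$, let $\chi_r$ be a smooth $[0,1]$-valued cutoff that equals $1$ on $\Lambda$, vanishes at distance at least $r$ from $\Lambda$, and has gradient $O(1/r)$. Define
$$h=h_0+\chi_rg.$$
This function has compact support in $\mathbb R^n_*$ and satisfies $|h|\le3\bar z$. It equals $z_j$ near every retained approach from $\mathcal C_j$, and
$$h(\gamma_j(s))=Z(s)z_j\qquad\text{for all }s\ge0.\tag{9}$$

*Step 6: Estimates.* The support of $\chi_r$ has volume $O(r^{n-1})$ as $r\to0$. On the cells and outside this support, $|h-\zeta|\le\epsilon$. Elsewhere $|h-\zeta|\le4\bar z$. This gives the first bound in (5) for small $r$.

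Consider next a trajectory of $\nu$. During its approach,
$$q_1+q_2\le\|M\|\bar z+(1+\|H\|\bar z)^2,$$
so the approach contributes $O(\tau)=O(\epsilon)$. Afterwards, (9) gives
$$q_1=|(\dot Z-MZ)z_j|,\qquad q_2=|v_j-HZz_j|^2,$$
and their integral is $O(\epsilon)$ by (6). The same bound holds under $\nu_b$ for small $b$. Indeed, the trajectories move uniformly by $O(b)$, the integrands are uniformly continuous on compact sets, and they vanish after a common finite time.

It remains to consider the part of $\pi^b$ that was assigned $v=0$. It has mass at most $5\eta$ and initial density at most $\mu$. Up to a factor of two, we may treat $h_0$ and $\chi_rg$ separately.

Along a nominal trajectory, $h_0$ is nonzero in at most $n_0$ layers. Each layer takes time at most $\tau$ and contributes variation at most $2\bar z$. The contribution of $h_0$ is therefore $O(\eta n_0)=O(\epsilon)$.

The contribution of $\chi_rg$ is at most
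$$\int\mathcal G[\mu]\,\big(|\nabla(\chi_rg)Fx|+|M\chi_rg|+2|H\chi_rg|^2\big)\,dx\le c'\,r^{n-2},$$
where $c'$ is independent of $r$ and $b$, because $\mathcal G[\mu]$ is bounded near $\Lambda$. Since $n\ge3$, this is at most $\epsilon$ for small $r$. Fixing $r$ first and then taking $b$ small proves (5). ∎

### D. Global Stability

Lemma 3 controls an expectation, so it does not exclude a null set of trajectories that never converge. With one more dimension, we can separate the curves even after projecting along the nominal flow. This produces a function that increases along all trajectories of the plan and along all nominal trajectories.

**Lemma 4.** If $n\ge4$, the plan in Lemma 3 can be chosen together with a smooth $U:\mathbb R^n_*\to\mathbb R$ such that, for all small $b$,
$$\nabla U(x(t))\,(Fx(t)+Gv(t))\ge\tfrac12\tag{10}$$
for almost every $t$, almost surely under $\pi^b$.

*Proof.* We refine the choices in Steps 3 and 4. For $2\delta\le s<s'\le T$, the difference $X_j(s')-X_j(s)$ is affine in $p_j$, with linear part
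$$\int_s^{s'}\phi(t)e^{-Ft}GG^{\mathrm T}e^{-F^{\mathrm T}t}\,dt\succ0.$$
The vectors $p_j$ for which some such difference vanishes form a two-parameter family. We may thus choose $p_j$ so that $X_j$ is injective on $[2\delta,T]$.

The equality $o(\gamma_j(s))=o(\gamma_i(s'))$ means that
$$a_j+X_j(s)=e^{Ft}(a_i+X_i(s'))\qquad\text{for some }t\in\mathbb R.$$
If $i<j$, or if $i=j$ and $t\neq0$, this determines $a_j$ smoothly from the three parameters $(s,s',t)$. Since $n\ge4$, we can avoid all these values. If $i=j$, $t=0$, and $s,s'\in[2\delta,T]$, then injectivity of $X_j$ gives $s=s'$. Hence we may assume that
$$(j,s)\mapsto o(\gamma_j(s))\quad\text{is injective for }s\in[2\delta,T].\tag{11}$$

Let $I_j=\{s:Gv_j(s)\ne0\}$, an open subset of $(2\delta,T)$. The kernel of $\nabla o(x)$ is spanned by $Fx$, so (G1) shows that $o\circ\gamma_j$ is an immersion on $I_j$.

Outside $I_j$ we have $(\theta\circ\gamma_j)'=1$. Thus $\{s:(\theta\circ\gamma_j)'\le3/4\}$ is a compact subset of $I_j$. We can therefore choose a smooth $\psi_j$ with $\psi_j(0)=0$, with $\psi_j'\ge0$ compactly supported in $I_j$, and with
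$$(\theta\circ\gamma_j)'+\psi_j'\ge\tfrac34.\tag{12}$$
All the $\psi_j$ vanish on $[0,s_1]$ for some $s_1\in(2\delta,T)$. Put $\Lambda'=\bigcup_jo(\gamma_j([s_1,T]))$.

There is a smooth $\Psi:\Sigma\to\mathbb R$ with
$$\Psi(o(\gamma_j(s)))=\psi_j(s)\qquad\text{for all }j\text{ and }s\ge0.\tag{13}$$
To see this, note that (11) is a homeomorphism onto its compact image. Near a point with $s\in I_j$, that image is an embedded arc, from which $\psi_j$ extends smoothly. Near any other point of the image, $\psi_j$ is constant and extends as a constant. A partition of unity joins these extensions. Both sides of (13) are constant on $[0,2\delta]$ and on $[T,\infty)$, so the identity holds for all $s$.

Multiplying $\Psi$ by a cutoff equal to $1$ on $\Lambda'$ preserves (13). We may thus support $\Psi$ in any prescribed neighborhood of $\Lambda'$.

The image under $o$ of the steering path (8) avoids $\Lambda'$ almost surely. For $s<\delta$, an intersection requires
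$$\xi=a_j+\Gamma(0)\Gamma(s)^{-1}\big(e^{Ft}\gamma_i(s')-a_j\big),$$
which is a three-parameter family. For $s=\delta$, the image is $o(\gamma_j(2\delta))$, which lies outside $\Lambda'$ by (11).

After discarding a further mass of at most $\eta$ in Step 4, these images have distance bounded below from $\Lambda'$. This only replaces $5\eta$ by $6\eta$ in Step 6. Choose $\Psi$ to vanish near all the retained images, and set
$$U=\theta+\Psi\circ o.$$

Whenever $v=0$, the left side of (10) equals $1$. On the steering paths it is at least $3/4$ by (E3). On the curves it is at least $3/4$ by (12) and (13). The inputs are bounded, and $\nabla U$ is uniformly continuous near the compact set of states where they are nonzero. Hence (10) holds for small $b$. ∎

### E. The Approximation Theorem

**Theorem 1.** Let Assumption 1 hold and let $n\ge3$. For every $\pi\in\Pi$ and every $\epsilon>0$, there is $k\in\mathcal K$ with
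$$d_2(\pi_k,\pi)\le\epsilon,\qquad J(\pi_k)\le J(\pi).$$
If $n\ge4$, then $k$ can be chosen so that $\dot x=Fx+Gk(x)$ is globally exponentially stable, with every decay rate that is valid for $e^{Ft}$.

*Proof.* If $J(\pi)=0$, take $k=0$. Otherwise, scaling $v$ by a factor slightly below one makes the cost strictly smaller. Since $\sqrt J$ is $1$-Lipschitz for $d_2$, it suffices to prove density. By Lemma 1, we may assume that $\pi$ has the form (2).

Take $\nu$ and $h$ from Lemma 3, and take $k$ from Lemma 2. By (3) and (5),
$$\mathbb E_{\pi_k}\int_0^\infty(q_1+q_2)\,dt\le\epsilon.$$
Along a closed-loop trajectory, put $\Delta(t)=h(x(t))-e^{Mt}h(x_0)$. Then $\Delta(0)=0$ and $|\dot\Delta-M\Delta|=q_1$. Since $\|e^{Mt}\|\le e^{-t}$, variation of constants gives $\int_0^\infty|\Delta|\,dt\le\int_0^\infty q_1\,dt$. Also $|\Delta|\le6\bar z$, and therefore $\mathbb E\|\Delta\|^2\le6\bar z\epsilon$.

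Now write
$$k(x(t))-He^{Mt}\zeta(x_0)=\big[k(x(t))-Hh(x(t))\big]+H\Delta(t)+He^{Mt}\big[h(x_0)-\zeta(x_0)\big].$$
Each term on the right has expected squared $L^2$ norm $O(\epsilon)$, with a constant depending only on $H$ and $\bar z$. Coupling the two policies through $x_0$ gives $d_2(\pi_k,\pi)^2=O(\epsilon)$, which proves density.

For $n\ge4$, use the plan of Lemma 4 and apply (3) to
$$q(x,v)=\big(\tfrac12-\nabla U(x)(Fx+Gv)\big)_+,$$
which is convex in $v$. The right side of (3) is zero. By continuity in time, $q(x_0,k(x_0))=0$ for almost every $x_0$, and hence for every $x_0\ne0$.

Thus $U$ increases at rate at least $1/2$ along every nonzero closed-loop trajectory. Since $U$ is bounded on the support of $k$, all visits of a trajectory to that support occur within one time interval, whose length is bounded independently of $x_0$. During this interval, $|x|$ grows by at most a fixed factor, because the vector field is globally Lipschitz and vanishes at the origin. Before and after it, $\dot x=Fx$. This proves global exponential stability at the nominal rate. ∎

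## IV. Adversarial Observability and Performance Trade-offs

### A. Equality of the Trade-offs

To compare Problems 1 and 2, we need the risk to be continuous in the policy. This is where measurement noise is used.

**Lemma 5.** Under Assumptions 1–3, the risk $\mathcal R$ is concave on $\Pi$. If $d_2(\pi_i,\pi)\to0$, then $\mathcal R(\pi_i)\to\mathcal R(\pi)$, uniformly over sensors with a common Lipschitz constant.

*Proof.* The risk is an infimum of affine functions of $\pi$, so it is concave.

By the Cameron–Martin formula, the laws of $y$ given $\omega$ and given $\omega'$ have relative entropy
$$\tfrac12\int_0^\infty|c(t,x_\omega(t))-c(t,x_{\omega'}(t))|^2\,dt.$$
By Pinsker's inequality, their total variation distance is $O(\|\omega-\omega'\|)$. For a loss of the second type, the function $\omega\mapsto\mathbb E[\ell(\omega,a(y))\mid\omega]$ is therefore Lipschitz. Its constant is independent of the rule $a$ and depends on the sensor only through its Lipschitz constant. Hence $|\mathcal R(\pi_i)-\mathcal R(\pi)|=O(d_2(\pi_i,\pi))$.

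For a loss of the first type, let $S_r$ be the projection of $S$ onto the ball of radius $r$. When estimating $S_r$, decisions may be restricted to that ball, so the loss is of the second type.

The number $\sqrt{\mathcal R}$ is the mean-square distance from $S$ to the $y$-measurable random variables. Replacing $S$ by $S_r$ therefore changes it by at most
$$e_r(\pi)=\big(\mathbb E_\pi(\|S\|-r)_+^2\big)^{1/2}.$$
We have $e_r(\pi_i)\le e_r(\pi)+\mathrm{Lip}(S)\,d_2(\pi_i,\pi)$, and $e_r(\pi)\to0$ as $r\to\infty$. Letting first $i$ and then $r$ tend to infinity completes the proof. ∎

**Theorem 2.** Let Assumption 1 hold and let $n\ge3$.

1. For every $\pi\in\Pi$, there is a sequence $k_i\in\mathcal K$ with $J(\pi_{k_i})\le J(\pi)$ such that $\mathcal R(\pi_{k_i})\to\mathcal R(\pi)$ for all sensors and losses satisfying Assumptions 2 and 3. The sequence depends on neither the sensor nor the loss.
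2. For each such sensor and loss,
$$D_{\rm fb}(\lambda)=D(\lambda)\qquad\text{for all }\lambda\ge0,$$
and this function is concave.

If $n\ge4$, both statements hold with globally exponentially stabilizing feedback.

*Proof.* Item 1 follows from Theorem 1 and Lemma 5. It gives $D_{\rm fb}\ge D$, and the reverse inequality is immediate. Concavity follows by mixing policies, since $J$ is affine and $\mathcal R$ is concave. ∎

**Remark 2.** The theorem also covers an adversary that chooses its sensor after learning the controller, from any family with a common Lipschitz constant. By the uniformity in Lemma 5, the infimum of the risk over such a family is again concave and continuous.

**Remark 3.** The feedback takes values in $\mathcal U$, but its derivative must in general be large. If the $k_i$ had a common Lipschitz constant, a subsequence would converge locally uniformly by the Arzelà–Ascoli theorem, and $\pi$ would itself be a static feedback. We give no rate for this growth. We also make no claim for noiseless sensors or for process noise of fixed intensity. Whether global stability can always be achieved for $n=3$ remains open.

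### B. Failure in Dimensions One and Two

The next result shows that the dimension hypothesis of Theorem 2 is necessary, regardless of the number of inputs.

**Proposition 1.** Let Assumptions 1 and 2 hold and let $n\le2$. There is a loss of the second type, with two possible decisions, for which $D(\lambda)>0$ for all $\lambda>0$, while every locally Lipschitz, time-invariant state feedback of finite cost has risk zero.

*Proof.* Choose $e\in\mathcal U$ with $Ge\ne0$. Choose $x_*\neq0$ such that, if $n=2$, the vectors $Fx_*$ and $Ge$ are independent. Let $\omega_1$ and $\omega_2$ have inputs $0$ and $e\mathbf 1_{[0,3]}$, respectively, with initial states chosen so that both trajectories pass through $x_*$ at time $1$.

There is $r\in(0,|e|/2)$ such that, whenever $\|\omega_i'-\omega_i\|<r$ for $i=1,2$,
$$x_{\omega_1'}(t_1)=x_{\omega_2'}(t_2)\qquad\text{for some }t_1,t_2\in[0,2].$$
For $n=1$, this follows from the intermediate value theorem with $t_2=1$. For $n=2$, the map $(t_1,t_2)\mapsto x_{\omega_1}(t_1)-x_{\omega_2}(t_2)$ has a nondegenerate zero at $(1,1)$. By invariance of the degree, a zero persists under uniformly small perturbations.

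If $\omega_1'$ and $\omega_2'$ came from the same feedback, uniqueness of solutions would give $v_1'(t_1+\cdot)=v_2'(t_2+\cdot)$. This is impossible, because the first signal has norm below $r$ and the second has norm above $|e|-r$. Thus every feedback misses at least one of the two balls.

Let the adversary name one of the two maneuvers, with loss
$$\ell(\omega,1)=(r-\|\omega-\omega_2\|)_+,\qquad\ell(\omega,2)=(r-\|\omega-\omega_1\|)_+.$$
Against any feedback, one constant decision has zero loss.

Now apply $e\mathbf 1_{[0,3]}$ with a small positive probability, independently of $x_0$, and apply $v=0$ otherwise. This policy meets the budget, and both losses have positive expectation. The Cameron–Martin likelihood of $y$ is almost surely positive, so both posterior expected losses are almost surely positive. The risk is the expectation of their minimum, and is therefore positive. ∎

### C. The Loss from Linear Gains

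Let $D_{\rm lin}(\lambda)$ be the supremal risk over linear gains $u=Kx$ of excess cost at most $\lambda$, the class considered in [1].

**Proposition 2.** Let Assumption 1 hold with $\mathcal U=\mathbb R^m$ and $n\ge3$, and let $(F,C)$ be observable. Consider either of the following mean-square problems.

1. The adversary predicts $x(2)$, using the sensor $Cx/\sigma$ on $[0,1]$ only.
2. The adversary estimates $x_0$, using the sensor $Cx/\sigma$ on $[0,\infty)$, and some stabilizing gain $K_1$ makes $(A+BK_1,C)$ unobservable.

Then there are $\lambda_0,c_1,c_2>0$ such that, for all $\sigma>0$ and $0<\lambda\le\lambda_0$,
$$D_{\rm lin}(\lambda)\le c_1\sigma^2,\qquad D_{\rm fb}(\lambda)\ge c_2\lambda.$$
In particular, $D_{\rm fb}(\lambda)/D_{\rm lin}(\lambda)\to\infty$ as $\sigma\to0$.

*Proof.* By [1, Lemma 1], the gains of excess cost at most $\lambda$ converge uniformly to $K^\star$ as $\lambda\to0$. For small $\lambda$, their observability Gramians on $[0,1]$ are thus uniformly positive definite. Least squares then estimates both $x_0$ and $x(2)=e^{2(A+BK)}x_0$ with mean-square error $O(\sigma^2)$.

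By Theorem 2, it suffices to prove the lower bound for $D$.

In case 1, choose a unit-norm input $v_0$, supported in $[1,2]$, whose effect $\xi_0$ on $x(2)$ is nonzero. Apply $\pm\sqrt\lambda\,v_0$ with an independent fair sign. The sign is independent of $(x_0,y)$, so the risk is at least $\lambda|\xi_0|^2$.

In case 2, let $e$ be an unobservable unit vector for $K_1$. Under this gain, $y$ depends on $x_0$ only through its projection onto $e^\perp$. The risk is therefore at least the conditional variance of $e^{\mathrm T}x_0$ given that projection, which is $1/(e^{\mathrm T}V^{-1}e)$. Let $\lambda_1>0$ be the excess cost of $K_1$. For $\lambda\le\lambda_1$, use $K_1$ with probability $\lambda/\lambda_1$ and $K^\star$ otherwise. By concavity, the risk is at least $\lambda/(\lambda_1e^{\mathrm T}V^{-1}e)$. ∎

## V. Examples

### A. Integrator Chains

Consider a chain of $n$ integrators with one input. For $n=2$, Proposition 1 gives two maneuvers that a coin flip can mix but that no single Lipschitz feedback can both perform. For $n=3$, Theorem 1 approximates any such mixture by a smooth feedback that converges from almost every initial state. For $n\ge4$, it does so with global exponential stability. The actuation is the same in all three cases, and only the dimension of the state space changes.

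### B. Satellite Relative Motion

The satellite example of [1] has four states and follows the planar Clohessy–Wiltshire equations. With orbital rate $\varpi$, these are
$$\ddot x_r=3\varpi^2x_r+2\varpi\dot x_a+u_r,\qquad\ddot x_a=-2\varpi\dot x_r+u_a.$$

The range to a trailing observer is a Lipschitz function of the state. Theorem 2 therefore applies to noisy range measurements without linearization. One smooth, globally exponentially stabilizing feedback comes arbitrarily close to the concealment of any finite-cost randomized sequence of burns, at no greater cost.

For the linearized sensor $c=x_a/\sigma$, the gain
$$u_r=-3\varpi^2x_r-2\varpi\dot x_a-x_r-2\dot x_r,\qquad u_a=2\varpi\dot x_r-x_a-2\dot x_a$$
stabilizes the system and makes the radial motion unobservable. If the optimal linear loop is observable, both cases of Proposition 2 apply. At any sufficiently small positive budget, a precise enough sensor then defeats every linear gain. In contrast, for each noise level there is a smooth, globally stabilizing feedback within the same budget that keeps the estimation error above a positive constant independent of that noise level.
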